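# How Much Is Randomization Worth? Minimax Optimality under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

How precisely can an experiment estimate the average treatment effect when the designer may use any randomization scheme and any estimator? I answer this question up to constants, in finite samples, for an arbitrary convex model of potential outcomes. No invariance is assumed. First, under heterogeneous effects, the shortest honest fixed-length confidence interval has length of order $I^{-1/2}$, where $I$ is the value of a game whose payoff is Fisher information. Equivalently, the best worst-case sandwich variance always gives the right order of error. The constants depend only on the confidence level. Second, for a constant conditional effect and a symmetric model, the minimax mean squared error is of order $1/I$. Without noise, $I$ is four times a principal Dirichlet eigenvalue of the model, and randomization lowers the risk by a factor of at most $\pi^2n$. A gain of order $n$ is possible even where linear estimators gain nothing from randomization.

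KEYWORDS: Experimental design, convex model, Fisher information, average treatment effect

JEL classification codes: C13, C14, C90

## 1 Introduction

Bai (2020) finds the minimax combination of a randomization scheme and a linear estimator for models that are invariant to a group of permutations. He closes by asking how to choose the two jointly when invariance holds only approximately. Covariates typically restrict outcomes through bounds, smoothness, monotonicity, or proximity to a block or factor structure. Such restrictions usually destroy invariance, but they can be expressed by convex sets. This paper shows that convexity alone determines the order of the minimax error, with no restriction on the estimator.

My first main result allows heterogeneous effects and any set of feasible assignments. For a prior $P$ on the model and an assignment $a$, let $J_a(P)$ be the Bayesian Fisher information about the parameter, and let $I=\inf_P\max_aJ_a(P)$. The argument of van Trees (1968) shows that no scheme has error much smaller than $I^{-1/2}$. I prove a converse: some scheme has error at most $154/(\alpha\sqrt I)$ with probability $1-\alpha$, uniformly over the model. Moreover, $1/I$ is the smallest worst-case sandwich variance of a design and an estimating equation. A calculation that is ordinarily justified only by asymptotics therefore gives the finite sample minimax error, up to constants, in every convex model.

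My second main result concerns mean squared error (MSE). Under heterogeneous effects the minimax MSE can be much larger than $1/I$. With a constant conditional effect, a symmetric model and Gaussian or no noise, I show that it lies between $1/I$ and a universal multiple of $1/I$. In the noiseless case this gives a geometric formula for the risk, a bound in terms of the volume of the model alone, and the order of the gain from randomization.

The closest antecedent is Donoho (1994). For a fixed design and Gaussian noise, he shows that a modulus of continuity characterizes the minimax risk over any convex model and that affine estimators are nearly optimal. See also Armstrong and Kolesár (2018). Once the design is randomized, both conclusions can fail by a factor of order $n$, and $I$ takes the place of the modulus. Wu (1981) and Kallus (2018, 2021) study minimax designs for a given estimator. Recent papers optimize over all designs and estimators in particular models: Sudijono et al. (2026) and Hull (2026) for bounded outcomes, and Kandiros et al. (2026) and Karwa and Airoldi (2026) for network interference. Those results are more explicit in their own models, and some have sharp constants. To my knowledge, no earlier result gives matching bounds for a general convex model. The duality between sandwich variance and least Fisher information goes back to Huber (1964). What is new here is that their common value governs the finite sample problem.

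Section 2 treats heterogeneous effects, Section 3 treats the MSE and the value of randomization, and Section 4 lists open questions. Proofs are in the two appendices.

## 2 Minimax Error under Heterogeneous Effects

Let $\mathcal A$ be a finite set of feasible assignments. All unknown quantities are collected in a vector $W=U+G$. The distribution $P$ of $U$ belongs to a class $\mathcal P$. The vector $G$ is centered Gaussian and independent of $U$, with a known covariance matrix that may be singular or zero. Under $a\in\mathcal A$, the designer observes a vector $Y_a$ and wants to estimate a scalar $\theta_a$. Both are linear functions of $W$. Usually $\theta_a$ does not depend on $a$.

**Assumption 2.1.** $\mathcal P$ is a nonempty, weakly compact set of distributions with finite first moments. For all $P,P'\in\mathcal P$ and $\lambda\in[0,1]$, it contains

(a) the mixture $\lambda P+(1-\lambda)P'$;

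(b) the distribution of $\lambda U+(1-\lambda)U'$, where $U\sim P$ and $U'\sim P'$ are independent.

Part (a) is harmless, since adding mixtures does not change worst-case error probabilities. Part (b) is the convexity assumption.

**Example 2.1 (Fixed Potential Outcomes).** Code treatment as $1$ and control as $-1$. Let $U=(Y_i(1),Y_i(-1))_{i\le n}$ lie in a compact convex set $M$, let $\mathcal P$ consist of all distributions on $M$, and let $G=0$. Then $Y_a=(Y_i(a_i))_{i\le n}$, and $\theta=n^{-1}\sum_i(Y_i(1)-Y_i(-1))$ is the average treatment effect (ATE). For instance, $M$ may impose Lipschitz continuity in the covariates, or bound the distance to a block model. The set $\mathcal A\subset\{-1,1\}^n$ may encode clusters or a budget. Interference is covered by listing the outcomes under all exposures in $U$. ■

**Example 2.2 (Model with Errors).** Following Bai (2020), let $Y_i(t)=\mu_t+m_i(t)+\epsilon_i(t)$ for $t=\pm1$. Here $\mu\in\mathbb R^2$ is unrestricted and $m$ lies in a compact convex set. The errors are independent across units, with mean zero and given variance bounds. Let $\mathcal P$ consist of all mixtures of such distributions of $U=(m,\epsilon)$. The parameter is $\mu_1-\mu_{-1}$ plus any linear function of $U$, which includes the sample ATE.

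To eliminate $\mu$, keep the assignments with two nonempty arms. Let $\theta_a$ be the error of the difference in means, and let $Y_a$ be the vector of deviations from the arm means. Both are linear in $U$. By Lemma B.4, the bounds below for this reduced problem also hold for the original one. ■

An *estimation scheme* is a random pair $(A,\delta)$, independent of $W$, consisting of an assignment and a measurable estimator. The distribution $\nu$ of $A$ is the *design*. Define

$$q_\alpha=\inf\Big\{t>0:\text{ some scheme has }\sup_{P\in\mathcal P}P\{|\delta(Y_A)-\theta_A|>t\}\le\alpha\Big\}.$$

Thus $2q_\alpha$ is the minimax length of a fixed-length confidence interval with level $1-\alpha$.

For a random pair $(\theta,Y)$, define the Fisher information in variational form,

$$J(\theta\mid Y)=\sup_{\psi\in C_c^\infty}E\big[2\,\partial_\theta\psi(\theta,Y)-\psi(\theta,Y)^2\big]. \tag{1}$$

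For a smooth positive joint density $f$, this equals $E[(\partial_\theta\log f)^2]$. Write $J_a(P)=J(\theta_a\mid Y_a)$ when $U\sim P$, and set

$$I=\inf_{P\in\mathcal P}\max_{a\in\mathcal A}J_a(P).$$

Finally, define the minimax sandwich variance

$$V=\inf_{\nu,(\psi_a)}\ \sup_{P\in\mathcal P}\ \frac{E[\psi_A(\theta_A,Y_A)^2]}{\big(E[\partial_\theta\psi_A(\theta_A,Y_A)]\big)^2}.$$

The infimum is over designs and estimating functions $\psi_a\in C_c^\infty$ with $E[\partial_\theta\psi_A]>0$ for all $P$.

**Theorem 2.1.** *Under Assumption 2.1, $I\in(0,\infty]$ and $V=1/I$. For every $\alpha\in(0,1)$,*

$$\frac{1-\alpha}{\sqrt I}\le q_\alpha\le\frac{154}{\alpha\sqrt I}. \tag{2}$$

**Remark 2.1.** Any prior gives a lower bound on $q_\alpha$, and any design with an estimating function gives an upper bound. By the theorem, the two can always be made to match up to constants. The estimating function is evaluated only at the true parameter. No monotonicity, uniqueness of the root, consistency or remainder bound is required. The estimator that attains (2), however, need not be a root of that function. ■

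**Remark 2.2.** Applying the theorem to one assignment at a time shows that the best deterministic assignment has error of order $(\max_a\inf_PJ_a(P))^{-1/2}$. The value of randomization is thus the gap between $\max_a\inf_P$ and $\inf_P\max_a$. Against a known prior a single assignment is optimal, as Kasy (2016) stresses. Randomization forces nature to use one prior against all assignments. ■

**Remark 2.3.** The obstacle in the proof is that a hard prior may be discrete, and so have infinite information. Adding noise to it would leave the model. Instead, I average infinitely many independent draws from the prior with random weights. The average stays in the model by convexity. Under any assignment, a positive fraction of the draws each hide a coin flip that moves the parameter without moving the data. The weighted sum of these flips has a smooth density, and the same weights work for all assignments. ■

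The factor $1/\alpha$ cannot be improved in order, and the theorem does not extend to the MSE.

**Proposition 2.1.** *In Example 2.1, let $\mathcal A=\{-1,1\}^n$. Suppose all control outcomes equal a common $c\in[-1,1]$, and $\sum_i|Y_i(1)|\le n$. Then $I\ge n^2/16$, while $q_{1/(4n)}\ge1$ and the minimax MSE is at least $1/n$.*

## 3 Minimax Risk and the Value of Randomization

Now let every $a\in\{-1,1\}^n$ be feasible, and suppose that

$$Y=\theta La+m+\sigma\epsilon,\qquad\theta\in\mathbb R,\quad m\in K, \tag{3}$$

where $\epsilon$ is standard Gaussian in $\mathbb R^d$, $\sigma\ge0$ is known, and $L\ne0$ is a known $d\times n$ matrix. In the leading case $L$ is the identity and the ATE is $2\theta$. Other choices describe linear spillovers, a known profile of effects, or data from which covariates have been partialled out.

**Assumption 3.1.** $K$ is nonempty, compact and convex, and $K=-K$.

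Let $R$ be the infimum over all estimation schemes of $\sup_{\theta,m}E[(\delta(Y)-\theta)^2]$. Define $R_{\rm det}$ by allowing only deterministic assignments. Define $R_{\rm lin}$ by allowing only $\delta(Y)=\beta'Y$, with any joint distribution of $(A,\beta)$.

For a prior $P$ on $K$ and $W=m+\sigma\epsilon$, the information for translations along $v$ is

$$\|v\|_P^2=\sup_{\psi\in C_c^\infty}E[2\,\partial_v\psi(W)-\psi(W)^2].$$

In this section, $I=\inf_P\max_a\|La\|_P^2$.

**Theorem 3.1.** *There is a universal constant $C$ such that, under (3) and Assumption 3.1,*

$$1/I\le R\le C/I.$$

**Remark 3.1.** The tail bound in (2) is too weak to control the MSE, and an experiment on an arbitrary $K$ cannot be replicated. The proof rests on the fact that the fourth root of the information carried by a set of units is subadditive. Hence either a deterministic assignment is nearly optimal, or the units split into many informative groups. In the second case, voting across the groups gives thin tails. ■

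Without noise, $I$ is a geometric quantity. For a positive semidefinite matrix $\Sigma$, let

$$\lambda_1(K,\Sigma)=\inf\Big\{\int\nabla u'\,\Sigma\,\nabla u:\ u\in H_0^1(\operatorname{int}K),\ \int u^2=1\Big\}.$$

This is the principal Dirichlet eigenvalue of $-\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$ on $K$. Below, $\asymp$ means equality up to universal constants.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\sigma=0$, let $L$ be the identity, and let $K$ have nonempty interior. Let $r$ be the largest number with $[-r,r]^n\subset K$. Then*

$$I=4\max_\nu\lambda_1(K,E_\nu[AA']),\qquad\text{so that}\qquad R\asymp\frac1{\max_\nu\lambda_1(K,E_\nu[AA'])}. \tag{4}$$

*Moreover, $R_{\rm lin}\le R_{\rm det}=r^2$, and for a universal constant $C$,*

$$\frac{r^2}{\pi^2n}\le R\le C\,\frac{\operatorname{vol}(K)^{2/n}}n. \tag{5}$$

**Remark 3.2.** Although all nonlinear estimators are allowed, (4) involves only the second moments of designs. By (5), randomization lowers the risk by a factor of at most $\pi^2n$. It achieves this order whenever $\operatorname{vol}(K)^{1/n}$ is of order $r$. ■

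**Example 3.1 (Complete Invariance).** Let $K=\{m:\sum_i|m_i|\le n\}$. Then $r=1$ and $\operatorname{vol}(K)\le(2e)^n$, so $R\asymp1/n$. A linear scheme with finite risk has $\beta'A=1$ almost surely, and hence $|\beta|^2\ge1/n$. Averaging its risk over the vertices $\pm ne_i$ gives $nE|\beta|^2\ge1$. Thus $R_{\rm lin}=R_{\rm det}=1$. In this permutation invariant model, randomization is worth nothing with linear estimators and has the largest possible order of value with nonlinear ones. ■

**Example 3.2 (Factor Model).** Assign treatment to the $n=N^2$ cells of an $N\times N$ panel. Let $K$ be the set of matrices with nuclear norm at most $N$. Then

$$R_{\rm det}\asymp n^{-1/2},\qquad R_{\rm lin}=n^{-1},\qquad R\asymp n^{-3/2}.$$

Indeed, sign matrices have nuclear norm at most $N^{3/2}$, so $r\ge N^{-1/2}$. For a standard Gaussian matrix $g$, Urysohn's inequality gives

$$2r\le\operatorname{vol}(K)^{1/n}\le Cn^{-1}E\sup_{m\in K}\langle g,m\rangle\le2CN^{-1/2}.$$

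The first and third rates now follow from Theorem 3.2. For the second, independent fair assignments with $\beta=A/n$ have risk $|m|^2/n^2\le1/n$, where $|m|$ is the Frobenius norm. Conversely, $m=uv'$ with independent uniform sign vectors $u,v$ gives average risk $E|\beta|^2\ge1/n$. ■

## 4 Conclusion

In any convex model, one quantity gives the order of the best error that an experiment can guarantee. It is both an inverse least Fisher information and a minimax sandwich variance. For a constant effect and a symmetric model it also gives the minimax MSE, and without noise it is determined by an eigenvalue.

The constants obtained here are not sharp. The schemes come from a minimax theorem, and I give no efficient algorithm for computing them. Assignments are also made before any outcome is observed. Whether Theorem 2.1 has an analogue for sequential designs remains open.

## Appendix A Proofs of Main Results

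### A.1 Proof of Theorem 2.1

The main step is the following lemma.

**Lemma A.1.** *Let $P\in\mathcal P$, $t>0$ and $\alpha\in(0,1)$. Suppose that for every $a\in\mathcal A$,*

$$P\{|\theta_a-\operatorname{med}(\theta_a\mid Y_a)|>t\}\ge\alpha, \tag{6}$$

*where $\operatorname{med}$ is the lower conditional median. Then some $\tilde P\in\mathcal P$ has $\max_aJ_a(\tilde P)<154^2/(\alpha t)^2$.*

*Proof.* **Step 1: the prior.** Let $\kappa=24/\alpha$. Let $p_1>p_2>\cdots$ be the points of a Poisson process on $(0,1]$ with intensity $\kappa\,dp/p$, and put $p_+=\sum_jp_j$. Since $Ep_+=\kappa$, the event $\mathcal E=\{p_+\le2\kappa\}$ has probability at least $1/2$. Draw $U_j\sim P$ independently of each other and of the points. Let $\tilde P$ be the distribution of $\tilde U=\sum_jp_jU_j/p_+$ given $\mathcal E$.

For fixed points, the normalized partial sums have distributions in $\mathcal P$ by Assumption 2.1(b). They converge almost surely because $E|U_j|<\infty$, so the distribution of the limit is in $\mathcal P$. A compact convex set of distributions contains all mixtures of its members. Hence $\tilde P\in\mathcal P$.

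Let $G_0,G_1,\dots$ be independent copies of $G$, and put $W_j=U_j+G_j$. Given the points, $\tilde U+G$ is distributed as

$$\tilde W=\sum_{j\ge1}\frac{p_j}{p_+}W_j+\Big(1-\sum_{j\ge1}\frac{p_j^2}{p_+^2}\Big)^{1/2}G_0.$$

Nothing so far depends on $a$. Now fix $a$, and let $(\theta_j,Y_j)$ and $(\tilde\theta,\tilde Y)$ be the values of $(\theta_a,Y_a)$ at $W_j$ and $\tilde W$.

**Step 2: hidden signs.** I use a Bernoulli decomposition, as in Aizenman et al. (2009). Let $Q_y$ be the quantile function of $\theta_j$ given $Y_j=y$. Independently draw $u_j$ uniform on $(0,1/2)$ and fair signs $\xi_j$. Define $c_j$ and $D_j\ge0$ by

$$c_j-\tfrac t2D_j=Q_{Y_j}(u_j),\qquad c_j+\tfrac t2D_j=Q_{Y_j}(u_j+\tfrac12).$$

Without changing the distribution of $(\theta_j,Y_j)$, we may take $\theta_j=c_j+\frac t2D_j\xi_j$. Both $\theta_j$ and its conditional median lie between these two quantiles. So (6) implies $P\{D_j\ge1\}\ge\alpha$.

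**Step 3: thinning.** By the marking and mapping theorems, the nonzero products $p_jD_j$ form a Poisson process with intensity $\kappa P\{D_1\ge b\}\,db/b$. On $(0,1]$, this is at least $24\,db/b$. Independently for each point $b\le1$, choose color $1$, $2$ or $3$, each with probability $8/(\kappa P\{D_1\ge b\})$, and otherwise leave the point uncolored. The three colors form independent Poisson processes on $(0,1]$ with intensity $8\,db/b$.

Let $X_k$ be the sum of $p_jD_j\xi_j$ over color $k$. Let $\mathcal G$ be generated by $G_0$, all $(p_j,Y_j,u_j)$, the colors, and the signs of the uncolored terms. Given $\mathcal G$, the vector $\tilde Y$ is constant, the $X_k$ are independent, and

$$\tilde\theta=\text{constant}+\frac t{2p_+}(X_1+X_2+X_3).$$

**Step 4: information.** By Lemma B.3, the conditional density of $X_k$ has finite total variation $v_k$, with $(Ev_k)^2\le8/(3\pi)$. The $v_k$ are independent, since each depends on one color.

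Proposition 4.1 of Bobkov et al. (2014) states that a sum of three independent variables whose densities have total variations $v_1,v_2,v_3$ has Fisher information at most $(v_1v_2+v_1v_3+v_2v_3)/2$. Integration by parts therefore gives, for every test function $\psi$,

$$E[2\partial_\theta\psi(\tilde\theta,\tilde Y)-\psi(\tilde\theta,\tilde Y)^2\mid\mathcal G]\le\Big(\frac{2p_+}t\Big)^2\,\frac{v_1v_2+v_1v_3+v_2v_3}2.$$

Take expectations given $\mathcal E\in\mathcal G$, and then the supremum over $\psi$:

$$J_a(\tilde P)\le2\Big(\frac{4\kappa}t\Big)^2\cdot\frac32\cdot\frac8{3\pi}=\frac{73728}{\pi\alpha^2t^2}<\frac{154^2}{\alpha^2t^2}.\qquad■$$

**Lower bound.** Condition on $(A,\delta)$ and apply Lemma B.1. Under $P$, any scheme has error at most $t$ with probability at most $t\max_a\sqrt{J_a(P)}$. This gives the first inequality in (2). Since $\mathcal P$ is tight, $q_{1/2}<\infty$, and so $I>0$.

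**Upper bound.** Let $t=154/(\alpha\sqrt I)$, or let $t>0$ be arbitrary if $I=\infty$. Fix $t'>t$. By Lemma A.1 and the definition of $I$, for every $P$ there is an $a$ for which (6) fails. Approximating the conditional median in probability gives a continuous $\delta$ with

$$P\{|\theta_a-\delta(Y_a)|<t'\}>1-\alpha.$$

For fixed $a$ and continuous $\delta$, the left side is affine and lower semicontinuous in $P$. By Lemma B.2, some finite mixture of pairs $(a,\delta)$ satisfies the inequality for all $P$. Hence $q_\alpha\le t'$, and (2) follows.

**Sandwich variance.** By (10) below and Jensen's inequality, $(E\partial_\theta\psi_A)^2\le\max_aJ_a(P)\,E\psi_A^2$ whenever the maximum is finite. Thus $V\ge1/I$.

Conversely, let $0<c<I$. By (1) and Lemma B.2, some finite mixture of pairs $(a,\psi)$ has $E[2\partial_\theta\psi-\psi^2]>c$ for all $P$. Replace the functions attached to each $a$ by their weighted average $\psi_a$. This preserves the inequality by convexity of the square. Then $x=E\partial_\theta\psi_A$ is positive, and $E\psi_A^2/x^2\le(2x-c)/x^2\le1/c$. Let $c\uparrow I$. ■

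### A.2 Proof of Proposition 2.1

Treat every unit except a uniformly chosen $j$, and estimate the ATE by $n^{-1}\sum_{i\ne j}Y_i(1)-c$. The absolute error is $|Y_j(1)|/n$, whose mean is at most $1/n$. So $q_{1/2}\le2/n$, and (2) gives $\sqrt I\ge n/4$.

For the other claims, draw $c=\pm1$ and $Y(1)=\pm ne_j$, with the two signs and the index independent and uniform. If all units are treated, the sign of $c$ is unobserved. Under any other assignment, unit $j$ is untreated with probability at least $1/n$, and then its sign is unobserved. In both cases the posterior of the ATE is uniform on two points at distance $2$. Every scheme thus has MSE at least $1/n$, and errs by at least $1$ with probability at least $1/(2n)$. ■

### A.3 Proof of Theorem 3.1

Rescaling $\psi$ gives $\|v\|_P=\sup\{E\partial_v\psi(W):E\psi(W)^2\le1\}$. The same formula defines $\|v\|_W$ for any random vector $W$. It has three properties.

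(i) It is a seminorm in $v$, with the value $\infty$ allowed.

(ii) If $W_1$ and $W_2$ are independent and $\lambda>0$, then $\|v\|_{\lambda W_1+W_2}\le\|v\|_{W_1}/\lambda$. This follows by conditioning on $W_2$.

(iii) The total variation distance between $W$ and $W+v$ is at most $\|v\|_W/2$. This follows by integrating $E\partial_v\psi(W+sv)$ over $s\in[0,1]$, for $|\psi|\le1$.

**Lower bound.** Draw $m\sim P$ and $\theta\sim N(0,s^2)$ independently. For $v=La$, put $\tilde\psi(\theta,w)=\psi(\theta,\theta v+w)$. Then

$$E\partial_\theta\psi(\theta,Y)=E[\partial_\theta\tilde\psi-\partial_v\tilde\psi]\le(s^{-1}+\|v\|_P)(E\psi^2)^{1/2}.$$

Lemma B.1 gives $R\ge(s^{-1}+\max_a\|La\|_P)^{-2}$. Let $s\to\infty$ and optimize over $P$.

The upper bound takes six steps. The last two build an estimator from pairwise tests, following an idea of Le Cam (1973) and Birgé (1983).

**Step 1: a deterministic benchmark.** Let $B=K+\{x:|x|\le\sigma\}$. Let $r$ be the largest number with $rLa\in B$ for all $a$. By convexity,

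$$rLy\in B\quad\text{for all }y\in[-1,1]^n. \tag{7}$$

Suppose $\rho>0$ and $\rho La\notin B$. Separation gives $\beta$ with $\beta'La=1$ and $\sup_{m\in K}|\beta'm|+\sigma|\beta|<\rho$. Under assignment $a$, therefore,

$$E(\beta'Y-\theta)^2\le\rho^2,\qquad E(\beta'Y-\theta)^4\le3\rho^4. \tag{8}$$

In particular $R\le r^2$, so we may assume $r>0$.

**Step 2: subadditivity.** For $S\subset\{1,\dots,n\}$, let $a_S$ equal $a$ on $S$ and zero elsewhere. Define $w(S)\ge0$ by

$$w(S)^2=\inf_P\max_a\|La_S\|_P.$$

Let $m_1\sim P_1$ and $m_2\sim P_2$ be independent, and let $P$ be the distribution of $\lambda m_1+(1-\lambda)m_2$. Under $P$, the vector $W$ is distributed as $\lambda W_1+(1-\lambda)W_2$ plus independent Gaussian noise, where the $W_k=m_k+\sigma\epsilon_k$ are independent. For disjoint $S$ and $T$, (i) and (ii) give $w(S\cup T)^2\le w(S)^2/\lambda+w(T)^2/(1-\lambda)$. Optimizing over $\lambda\in(0,1)$,

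$$w(S\cup T)\le w(S)+w(T).$$

By (7), $rLe_i=b+\sigma x$ with $b\in K$ and $|x|\le1$. Let $m=\xi b$, where $\xi$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. By (ii), $\|b\|_P\le\pi$ and $\|\sigma x\|_P\le1$. Hence

$$w(\{i\})\le\eta:=3/\sqrt r.$$

It follows that $I=w(\{1,\dots,n\})^4$ is finite. If $I=0$ there is nothing to prove. Otherwise, rescale $K$ and $\sigma$ so that $I=1$. We must bound $R$ by a universal constant. Since $R\le r^2$, we may assume that $r$ exceeds a large universal constant $r_0$. Put $N=\lceil2\log_2r\rceil$.

**Step 3: groups.** Add units one at a time to an empty set until $w$ first reaches $1/3$. The resulting set has $w\le1/3+\eta\le2/3$, so its complement also has $w\ge1/3$. Choose $a^*$ with $2rLa^*\notin B$. By convexity, one of these two sets, call it $F$, satisfies $4rLa_F^*\notin B$.

Repeat the greedy procedure inside the complement of $F$ to obtain disjoint sets $S_1,\dots,S_N$ with

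$$\frac1{10j^2}\le w(S_j)\le\frac1{10j^2}+\eta.$$

By subadditivity, the unused units suffice at every stage, because $\pi^2/60+N\eta\le1/3$ when $r_0$ is large.

**Step 4: the design.** Let $\gamma=2^{-17}$. For each $j$, apply Theorem 2.1 with $\alpha=\gamma$, with $G=\sigma\epsilon$, and with $\mathcal P$ the set of all priors on $K$. The feasible assignments are the vectors $a_{S_j}$ with $v=La_{S_j}\ne0$. The parameter is $v'W/|v|^2$, and the observation is the projection $\Pi_vW$ of $W$ on $v^\perp$. The information (1) is then $\|v\|_P^2$, so the value of the game is $w(S_j)^4\ge(10j^2)^{-4}$.

From the resulting scheme $(A^{(j)},\delta)$, form $T_j(y)=v'y/|v|^2-\delta(\Pi_vy)$ with $v=LA^{(j)}$. Then

$$T_j(y+sLA^{(j)})=T_j(y)+s.$$

For a universal $C_1$ and all $x\in K$, we have $P\{|T_j(x+\sigma\epsilon)|>C_1j^4\}\le\gamma$. Moving $x$ by at most $\gamma\sigma$ changes this probability by at most $\gamma$. So the bound $2\gamma$ holds for all $x\in\gamma B$.

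For $\Lambda>0$, the function $T_j^\Lambda(y)=\Lambda T_j(y/\Lambda)$ has the same translation property, and

$$P\{|T_j^\Lambda(x+\Lambda\sigma\epsilon)|>\Lambda C_1j^4\}\le2^{-16}\quad\text{for all }x\in\Lambda\gamma B. \tag{9}$$

Draw the pairs $(A^{(j)},T_j)$ independently. Let $A^{(0)}$ equal $\pm a^*$ on $F$, with one independent fair sign. Let it be $0$ on the $S_j$ and $1$ on all remaining units. Set $A=\sum_{j=0}^NA^{(j)}$.

Since $B$ is convex and symmetric and $4rLa_F^*\notin B$, at least one of the two signs gives $4rLA\notin B$. Thus $\mathcal S=\{4rLA\notin B\}$ has probability at least $1/2$. The final scheme is this randomization conditioned on $\mathcal S$. In Step 5, probabilities are computed before conditioning.

**Step 5: comparisons.** Choose $P^*$ with $\max_a\|La\|_{P^*}\le2$. The designer adds to $Y$ an independent draw $m^*+\sigma\epsilon^*$, with $m^*\sim P^*$, and obtains

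$$\tilde Y=\theta LA+\tilde m+\sqrt2\,\sigma\tilde\epsilon,\qquad\tilde m=m+m^*\in2K.$$

By (iii), changing $\theta$ by $h$ changes the joint distribution of $\tilde Y$ and the randomization by at most $|h|$ in total variation.

Put $\Lambda_k=\gamma^{-1}\sqrt k\,(2+2^{k+4}/r)$. The inequality $\Lambda_kC_1k^4<2^{k-1}$ is equivalent to

$$C_1\gamma^{-1}k^{9/2}(2^{1-k}+16/r)<1/2.$$

Choose a universal $k_0$, and then $r_0$, so that $N\ge k_0$ and this holds for all $k_0\le k\le N$.

Fix such a level $k$. Take $k$ copies of $\tilde Y$. In each coordinate, add across the copies a fresh Gaussian vector with covariance $\sigma^2(\Lambda_k^2\,\mathrm{Id}_k-2\,\mathbf 1\mathbf 1')$. This is possible because $\Lambda_k^2\ge2k$. The result is

$$Y^{(j)}=\theta LA+\tilde m+\Lambda_k\sigma\epsilon^{(j)},\qquad j=1,\dots,k,$$

with independent standard Gaussian $\epsilon^{(j)}$.

Compare every two points $t<t+s$ of the grid $8^{-k}\mathbb Z$ with $2^k\le s\le2^{k+4}$ as follows. Let

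$$x_j=Y^{(j)}-tLA-sL\sum_{l=1}^{j-1}A^{(l)}.$$

Group $j\le k$ votes for $t+s$ if $T_j^{\Lambda_k}(x_j)\ge s/2$, and for $t$ otherwise. The majority wins, with ties going to $t$.

If $\theta=t$, then

$$x_j=\Big[\tilde m-sL\sum_{l=1}^{j-1}A^{(l)}\Big]+\Lambda_k\sigma\epsilon^{(j)}.$$

By (7), the bracket lies in $(2+s/r)B\subset\Lambda_k\gamma B$. The bracket and the earlier votes are determined by $\tilde m$ and $(A^{(l)},T_l,\epsilon^{(l)})_{1\le l<j}$. Given these, (9) shows that vote $j$ is wrong with probability at most $2^{-16}$.

If $\theta=t+s$, the translation property gives

$$T_j^{\Lambda_k}(x_j)=s+T_j^{\Lambda_k}\Big(\Big[\tilde m+sLA^{(0)}+sL\sum_{l=j+1}^NA^{(l)}\Big]+\Lambda_k\sigma\epsilon^{(j)}\Big).$$

This bracket also lies in $\Lambda_k\gamma B$. Together with the votes of the groups $l>j$, it is independent of $(A^{(j)},T_j,\epsilon^{(j)})$. So the same conditional bound holds when the votes are revealed in reverse order.

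In both cases, a union bound over sets of wrong votes shows that the true value loses with probability at most $2^k(2^{-16})^{k/2}=128^{-k}$.

Call a grid point a *survivor at level $k$* if it wins all its comparisons, of which there are at most $32\cdot16^k$. The distance between two survivors is either less than $2^k$ or more than $2^{k+4}$. If $\theta$ is on the grid, it fails to survive with probability at most $32\cdot8^{-k}$.

For general $\theta$, let $t_k$ be a nearest grid point. By the total variation bound, $t_k$ fails to survive with probability at most $33\cdot8^{-k}$. Given $\mathcal S$, this probability is at most $66\cdot8^{-k}$.

**Step 6: the estimator.** On $\mathcal S$, (8) provides an estimator $\hat\theta_{N+1}$ whose absolute error $e$ satisfies $Ee^4\le3(4r)^4$. For $k=N,\dots,k_0$, let $\hat\theta_k$ be the smallest survivor at level $k$ within distance $2^{k+3}$ of $\hat\theta_{k+1}$. If there is none, put $\hat\theta_k=\hat\theta_{k+1}$. The estimator is $\hat\theta_{k_0}$. By construction, $|\hat\theta_{k_0}-\hat\theta_{k+1}|\le2^{k+4}$.

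Suppose that $|\hat\theta_{k+1}-\theta|\le2^{k+2}$ and that $t_k$ survives. Then $t_k$ is eligible, so $\hat\theta_k$ is a survivor within $2^{k+4}$ of $t_k$, and hence within $2^k$ of $t_k$. Therefore $|\hat\theta_k-\theta|\le2^{k+1}$. Induction leaves three cases.

- If $e\le2^{N+2}$ and every $t_k$ survives, the final error is at most $2^{k_0+1}$.
- If $e\le2^{N+2}$ and $k$ is the highest level at which $t_k$ fails, the final error is at most $2^{k+5}$.
- If $e>2^{N+2}$, the final error is at most $5e$.

Since $4^N\ge r^4$,

$$E(\hat\theta_{k_0}-\theta)^2\le4^{k_0+1}+\sum_{k\ge k_0}66\cdot8^{-k}4^{k+5}+\frac{25\cdot3(4r)^4}{4^{N+2}}$$

is bounded by a universal constant, for all $\theta$ and $m$. ■

### A.4 Proof of Theorem 3.2

The link between least Fisher information and Dirichlet eigenvalues is known. See Bickel (1981) and, for convex bodies in discrepancy theory, Smirnov and Vershynin (2026) and Ercan (2026). I include the short argument.

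Suppose $\max_a\|a\|_P<\infty$. Then $\|v\|_P<\infty$ for all $v$. By the Riesz representation theorem, the distributional gradient of $P$ has a square integrable density with respect to $P$. Thus $P$ has a Lebesgue density $u^2$ with $u\in H^1(\mathbb R^n)$, and $\|v\|_P^2=4\int(\partial_vu)^2$. Since $u$ vanishes outside the convex set $K$, it belongs to $H_0^1(\operatorname{int}K)$. Conversely, every normalized $u$ in this space defines such a prior.

The infimum of $E_\nu\|A\|_P^2$ over these priors is therefore $4\lambda_1(K,E_\nu[AA'])$. The function $E_\nu\|A\|_P^2$ is convex in $P$ and affine in $\nu$, and $\nu$ ranges over a compact simplex. The minimax theorem quoted in Lemma B.2 gives the formula for $I$, and Theorem 3.1 gives (4).

Step 1 of Appendix A.3 shows that deterministic linear schemes have risk arbitrarily close to $r^2$, or less. For any fixed $a$, the states $(\theta,m)=(r,-ra)$ and $(-r,ra)$ give the same data. Hence $R_{\rm lin}\le R_{\rm det}=r^2$.

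Let the $m_i$ be independent with density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$. Then $\|a\|_P^2=\pi^2n/r^2$ for all $a$, which gives the lower bound in (5).

For the upper bound, take $\nu$ uniform, so that $E_\nu[AA']$ is the identity. By the Faber–Krahn inequality, $\lambda_1(K,\mathrm{Id})$ is at least the eigenvalue of a Euclidean ball with the same volume. That ball has radius $\rho\asymp\sqrt n\operatorname{vol}(K)^{1/n}$ and eigenvalue of order $n^2/\rho^2$. Now apply (4). ■

## Appendix B Auxiliary Results

Rescaling $\psi$ in (1) shows that, when $J=J(\theta\mid Y)$ is finite, $\sqrt J$ is the smallest constant with

$$E\,\partial_\theta\psi\le\sqrt J\,(E\psi^2)^{1/2}\quad\text{for all }\psi\in C_c^\infty. \tag{10}$$

The first lemma is a form of the van Trees inequality.

**Lemma B.1.** *For every measurable $\delta$ and $t>0$, $P\{|\theta-\delta(Y)|\le t\}\le t\sqrt J$ and $E(\theta-\delta(Y))^2\ge1/J$.*

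*Proof.* Assume $J<\infty$. By truncation and mollification, (10) extends to bounded continuous $\psi$ with bounded continuous $\partial_\theta\psi$. Let $h$ be nondecreasing with a bounded continuous derivative, with $h(x)=x$ on $[-t,t]$ and $|h(x)|\le\min\{|x|,t+\eta\}$. Apply (10) to $h(\theta-\delta_k(Y))$, where the $\delta_k$ are continuous and $\delta_k(Y)\to\delta(Y)$ almost surely. In the limit,

$$P\{|\theta-\delta(Y)|\le t\}\le\sqrt J\min\big\{t+\eta,\ (E(\theta-\delta(Y))^2)^{1/2}\big\}.$$

Let $\eta\downarrow0$ for the first claim and $t\to\infty$ for the second. ■

**Lemma B.2.** *Let $\mathcal F$ be a family of real, affine, lower semicontinuous functions on a compact convex set $\mathcal P$. Suppose that for each $P$, some $f\in\mathcal F$ has $f(P)>c$. Then some finite convex combination of members of $\mathcal F$ exceeds $c$ everywhere.*

*Proof.* The minimax theorem of Fan (1953) gives $\min_x\sup_yg=\sup_y\min_xg$ for a real function $g$ that is convex and lower semicontinuous in $x$ on a compact convex set and concave in $y$ on a convex set. Apply it to $g(P,f)=f(P)$, with $f$ in the convex hull of $\mathcal F$. The minimum on the left is attained, so it exceeds $c$. ■

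The next proof averages a Fourier transform over random coefficients, a standard device for Bernoulli convolutions. See Peres et al. (2006).

**Lemma B.3.** *Let $(b_j)$ be a Poisson process on $(0,1]$ with intensity $8\,db/b$, and let the $\xi_j$ be independent fair signs. Given the points, $\sum_jb_j\xi_j$ almost surely has an absolutely continuous density $f$. Its total variation $v=\int|f'|$ satisfies $(Ev)^2\le8/(3\pi)$.*

*Proof.* The conditional characteristic function is $\varphi(\omega)=\prod_j\cos(b_j\omega)$. The exponential formula for Poisson processes gives

$$E\varphi(\omega)^2=\exp\Big(-8\int_0^1\frac{\sin^2(b\omega)}b\,db\Big)=\exp\Big(-4\int_0^{2|\omega|}\frac{1-\cos x}x\,dx\Big)\le\min\{1,|2\omega|^{-4}\}.$$

The inequality uses $\int_0^y(1-\cos x)\,dx/x=\gamma_E+\log y-\operatorname{Ci}(y)\ge\log y$. Here the cosine integral $\operatorname{Ci}$ is at most $\operatorname{Ci}(\pi/2)<0.48$, which is less than Euler's constant $\gamma_E$.

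Hence $E\int\omega^2\varphi^2\,d\omega\le2(\frac1{24}+\frac18)=\frac13$. Almost surely, then, there is a density $f\in H^1(\mathbb R)$ with $\int f'^2=(2\pi)^{-1}\int\omega^2\varphi^2$. It is supported in $[-s,s]$, where $s=\sum_jb_j$ has mean $8$. Two applications of the Cauchy–Schwarz inequality give

$$(Ev)^2\le E[2s]\cdot E\int f'^2\le\frac{16}{6\pi}.\qquad■$$

**Lemma B.4.** *In Example 2.2, the minimax error of the original problem satisfies (2), with $I$ computed in the reduced problem.*

*Proof.* Subtracting $\delta(Y_A)$ from the difference in means gives the upper bound.

For the lower bound, fix $P$ and draw $\mu\sim N(0,s^2\mathrm{Id}_2)$ independently of $U$. If both arms are nonempty, the data are equivalent to $Y_a$ and the vector $\mu+\bar U$ of arm means, where $\bar U$ is a function of $U$. Estimating the parameter is equivalent to estimating $\theta_a$. As $s\to\infty$, the total variation distance between $(U,\mu+\bar U)$ and $(U,\mu)$ tends to zero. By Lemma B.1, the probability of an error at most $t$ is then at most $t\sqrt{J_a(P)}+o(1)$, uniformly over estimators.

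If an arm is empty, its component of $\mu$ is independent of the data and of the other terms in the parameter, so this probability is $o(1)$. Average over the scheme and let $s\to\infty$. ■
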